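# A Polylogarithmic Phase Rule for Typical Feeds of Mixtures with Bounded Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** At fixed temperature and pressure, Gibbs's phase rule allows a mixture of $n$ substances to form $n$ phases. We prove that, when the interactions are bounded, the number of phases needed at equilibrium is $O(\log^d n)$ for all but a vanishing fraction of feed compositions, with $d$ independent of $n$. We assume a fixed number of phase classes, each admitting every substance, whose excess Gibbs energies are analytic with bounds independent of $n$. This covers the NRTL, UNIQUAC, UNIFAC and Peng–Robinson models with bounded parameters, and requires no low-rank structure. The bound is local: it holds, with $n/\delta$ in place of $n$, for most feeds in every cube of side $\delta$. In this form it allows arbitrary reactions, and applies to normalized feeds whose equilibrium contains at least an amount $\delta$ of each substance. For regular solutions with interaction parameters in $[0,\kappa]$, $\kappa$ large and fixed, we show that the largest possible mean number of phases is $(\log n)^{\Theta(\kappa^2)}$. Exceptional feeds can still attain Gibbs's bound.

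**Keywords:** Gibbs free energy, chemical and phase equilibrium, phase rule, tangent-plane criterion, convex envelope, smoothed analysis.

## 1. Introduction

A mixture of $n$ substances held at constant temperature and pressure divides into phases so as to minimize its Gibbs free energy (GFE). Finding this division is the phase equilibrium problem (PEP) or, when the substances react, the chemical equilibrium problem (CEP). The number of phases is one of the unknowns, and it determines the size of the problem.

McKinnon and Mongeau [12] designed their GILO algorithm to discover this number as the computation proceeds. Their a priori bound is the number $m$ of conserved quantities, which equals $n$ for the PEP. They also observe that practical instances often have at most three phases. The gap is wider in systems with many components. Multicomponent alloys show far fewer phases than the phase rule permits [2], and cells form far fewer condensates than they have kinds of molecule [17].

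We show that a bound on the strength of the interactions forces such a gap, and makes it exponential. Suppose that there is a fixed number of phase classes, that each admits every substance, and that the excess GFE is analytic with bounds independent of $n$. Then the mean number of phases in the PEP, over the composition simplex, is $O(\log^d n)$ (Corollary 1). This follows from a local statement which includes the CEP (Theorem 1). The results concern exact equilibria, count phases however small their amounts, and require no genericity of the model parameters. For regular solutions with parameters in $[0,\kappa]$ we obtain $d\le\kappa^2+1$, and for $\kappa\ge7$ we show that no exponent below $\kappa^2/26-3/2$ is possible (Theorem 2).

Qiang, Luo and Zwicker [17] study the same mean phase count, by computation and scaling arguments, for identical and for independent random interactions. They find that it approaches $n$ when the mean interaction is of order $\log n$. The reduction methods of Michelsen [13] and Hendriks [8] lower the number of unknowns per phase when the interaction matrix has low rank. Low rank alone does not limit the number of phases at every feed (Proposition 1).

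The closest rigorous work is in statistics. For a regular solution with $\chi_{ij}=\frac12|a_i-a_j|^2$, the PEP is equivalent to nonparametric maximum likelihood estimation of a Gaussian mixture, with data $a_i$ weighted by the feed. Phases correspond to atoms of the estimator. Polyanskiy and Wu [16] bound the number of atoms in one dimension. Polyanskiy and Sellke [15] use rotational symmetry, as we do in Section 5, to show that it is unbounded for bounded data in higher dimensions. Jiang [9] proves a polylogarithmic bound in fixed dimension under random reweighting, using the effective dimension of a truncated Taylor series. Han, Shen and Wu [7] treat the unweighted estimator. In these works the atoms have a given low-dimensional parametrization. In our problem a phase ranges over an $(n-1)$-dimensional simplex, the interactions may be indefinite, of full rank and non-quadratic, and reactions may occur. Taylor truncation enters our proof too, but the parametrization has to be constructed, and the number of phases is then bounded by a volume estimate for convex functions. To our knowledge, no bound of smaller order than $n$ was known in this generality.

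Section 2 states the problem and the assumption. Section 3 shows that all phases compatible with a given tangent plane lie on boundedly many analytic patches of bounded dimension. Section 4 proves the phase rule, Section 5 gives the lower bounds, and Section 6 concludes.

Throughout, $|\cdot|_p$ is the $\ell^p$ norm and $|\cdot|=|\cdot|_2$. Logarithms, exponentials and products of vectors are taken componentwise.

## 2. The Gibbs Free Energy Minimization Problem

Let $n\ge2$, let $X=\{x\in\mathbb R^n:x>0,\ \sum_i x_i=1\}$, and let $\bar X$ be its closure. Let $\tau$ be a finite set of phase classes. A *phase* is a triple $(\eta,x,v)\in\tau\times\bar X\times[0,1]$, where $x$ lists the mole fractions and $v$ is an optional internal variable. Its molar GFE, in units of $RT$, is $\mu^{\rm st}\cdot x+f_\eta(x,v)$, where

$$f_\eta(x,v)=\sum_i x_i\log x_i+\varphi_\eta(x,v).$$

The vector $\mu^{\rm st}$ of standard potentials is arbitrary.

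Let $A$ be the $m\times n$ balance matrix. Its row space contains a positive vector, since mass is conserved. After row operations we may assume $AA^T=I$. For the PEP, $A=I$. Given a *feed* $b$, define

$$G(b)=\min\Big\{\sum_{k=1}^K y_k\big(\mu^{\rm st}\cdot x_k+f_{\eta_k}(x_k,v_k)\big):\ \sum_{k=1}^K y_kAx_k=b,\ y_k>0\Big\},\tag{1}$$

where $K$, the amounts $y_k$ and the phases all vary. By Carathéodory's theorem and compactness, the minimum is attained whenever $b$ is feasible. Otherwise we put $G(b)=+\infty$. The function $G$ is convex and positively homogeneous. A minimizer is called an *equilibrium*.

Let $K^+(b)$ be the largest dimension of $\operatorname{span}\{Ax_k\}$ over all equilibria for $b$. Any equilibrium can be reduced to at most $K^+(b)$ phases by eliminating redundant ones, as in [12, Theorem 3]. A unique equilibrium has exactly $K^+(b)$ phases. In the interior of the feasible cone each set $\{K^+\ge M\}$ is a countable union of compact sets, so $K^+$ is measurable.

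**Assumption A (Bounded Interactions).** *Give $\mathbb C^n\times\mathbb C$ the norm $|x|_1+|v|$. Each $\varphi_\eta$ extends holomorphically to the points at distance less than $1/B$ from $\bar X\times[0,1]$. The extension is real at real points and satisfies $|\varphi_\eta|\le B$.*

In Sections 2–4, a *constant*, including one implied by $O(\cdot)$, depends only on $B$ and $|\tau|$.

The usual models satisfy Assumption A with $B$ independent of $n$, provided their parameters are bounded and those required to be positive are bounded away from zero. Indeed, a linear form with bounded coefficients is bounded on such a neighbourhood. If its coefficients have a positive lower bound, then its reciprocal and logarithm are also holomorphic and bounded on a neighbourhood of fixed width. Moreover $\sum_ix_iF_i(x)$ is bounded whenever the $F_i$ are uniformly bounded. The Margules, van Laar, Wilson, NRTL, UNIQUAC and UNIFAC energies are built from these operations and products. So is the Peng–Robinson energy before minimization over the free volume. At a fixed positive pressure the minimizing free volume lies in a fixed compact subinterval of $(0,\infty)$, which we parametrize by $v$.

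A *regular solution of strength $\kappa$* has one class, with

$$\varphi(x)=\tfrac12x^T\chi x,\qquad \chi=\chi^T,\qquad \chi_{ii}=0,\qquad 0\le\chi_{ij}\le\kappa .$$

It satisfies Assumption A with $B$ depending only on $\kappa$.

For a vector of amounts $z$ with total $s=\sum_iz_i$, put

$$g_\eta(z,v)=sf_\eta(z/s,v)=\sum_i(z_i\log z_i-z_i)+\psi_\eta(z,v),$$

where $\psi_\eta=s-s\log s+s\varphi_\eta(z/s,v)$. With derivatives taken in $z$, write $h_\eta=\nabla\psi_\eta$ and $H_\eta=\nabla^2\psi_\eta$. Then

$$\nabla g_\eta=\log z+h_\eta,\qquad \nabla^2g_\eta=\operatorname{diag}(1/z)+H_\eta .$$

Within a constant distance of $\bar X\times[0,1]$, Cauchy's estimates bound the derivatives of $\psi_\eta$ in $(z,v)$ of orders one to three by constants, as multilinear forms for the norm of Assumption A. In particular all entries of $h_\eta$ and $H_\eta$ are $O(1)$.

For $0<\delta\le1$, let $\Omega_\delta$ be the set of feeds having an equilibrium whose total amounts $Z=\sum_ky_kx_k$ satisfy

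$$\tfrac12\le\sum_iZ_i\le2,\qquad Z_i\ge\delta\quad(1\le i\le n).$$

For the PEP, $Z=b$, so this is a condition on the feed alone. For each $b\in\Omega_\delta$ we fix one such equilibrium, $\mathcal E(b)$. Such a $b$ is interior to the feasible cone, so $G$ has a subgradient there.

The first lemma is the tangent-plane criterion [1, 12] in the form that we need.

**Lemma 1** *Let $b\in\Omega_\delta$, $\lambda\in\partial G(b)$ and $\mu=A^T\lambda-\mu^{\rm st}$. In every equilibrium for $b$,*

$$x_k\in X,\qquad \nabla g_{\eta_k}(x_k,v_k)=\mu,\qquad \nabla^2g_{\eta_k}(x_k,v_k)\succeq0,\tag{2}$$

*and $G$ is affine near $b$ on $b+\operatorname{span}\{Ax_k\}$.*

**Proof:** Homogeneity gives $G(b)=\lambda\cdot b$ and $G(b')\ge\lambda\cdot b'$ for all $b'$. Hence $g_\eta(z,v)-\mu\cdot z\ge G(Az)-\lambda\cdot Az\ge0$ for all $z\ge0$. The sum of the left side over the phases of an equilibrium is zero, so each phase minimizes it. The infinite slope of $z_i\log z_i$ at zero excludes $x_{ki}=0$, and (2) follows. Changing the amounts $y_k$ slightly gives a solution of cost $\lambda\cdot b'$ for the new feed $b'$, which proves the last assertion. □

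Put $\Lambda=C_0n/\delta$. The constant $C_0$ is taken large enough to absorb the implied constants below, none of which depends on it.

**Lemma 2** *Let $b\in\Omega_\delta$. The phases of $\mathcal E(b)$ satisfy $1/x_{ki}=O(1/\delta)$, and $G$ is differentiable at $b$. If also $b'\in\Omega_\delta$ and $|b'-b|\le\Lambda^{-3}/2$, then*

$$|\nabla G(b')-\nabla G(b)|\le4\Lambda|b'-b|.$$

**Proof:** By (2) and the bound on $h_\eta$, we have $x_{li}=O(x_{ki})$ for any two phases. Thus $\delta\le Z_i=O(x_{ki})$.

For $|\Delta|\le\Lambda^{-3}$, put $u=A^T\Delta/\sum_ky_k$. The amounts $y_k(x_k+u)$ are feasible for $b+\Delta$. Between $x_k$ and $x_k+u$, the matrix $\nabla^2g_{\eta_k}$ has spectral norm $O(n/\delta)$. Therefore

$$G(b+\Delta)\le G(b)+\lambda\cdot\Delta+\Lambda|\Delta|^2,\tag{3}$$

and $G$ is differentiable at $b$. With $\lambda'=\nabla G(b')$, convexity gives

$$G(b'+e)\ge G(b)+\lambda\cdot(b'-b)+\lambda'\cdot e .$$

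Comparing with (3), we obtain $(\lambda'-\lambda)\cdot e\le4\Lambda|b'-b|^2$ for all $e$ with $|e|=|b'-b|$. □

## 3. The Phases Compatible with a Tangent Plane

We first show that the approximate solutions of (2) have a covering number independent of $n$. The sampling step is a variant of Maurey's empirical method [14].

**Lemma 3** *For each $\gamma>0$ there are $N_0$ and $\varepsilon_0>0$, depending only on $\gamma$, $B$ and $|\tau|$, with the following property. For every $\bar\mu\in\mathbb R^n$, the phases satisfying*

$$x\in X,\qquad|\nabla g_\eta(x,v)-\bar\mu|_\infty\le\varepsilon_0\tag{4}$$

*can be divided into at most $N_0$ patches, such that any two phases in a patch have the same class and satisfy $|\log x-\log x'|_\infty\le\gamma$ and $|v-v'|\le\gamma$.*

**Proof:** Let $\varepsilon_0=\varepsilon<1$, to be chosen last. Divide the phases according to their class, and according to the interval of length $\varepsilon$ containing $v$. In one of the resulting sets fix a member $(\eta,p,\bar v)$, and write $h=h_\eta(\cdot,\bar v)$. Every member satisfies

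$$|\log x+h(x)-\bar\mu|_\infty=O(\varepsilon).\tag{5}$$

Hence $x\le\Gamma p$ for a constant $\Gamma$. Put $\|w\|_p^2=\sum_ip_iw_i^2$.

Given a member $x$, draw indices $i_1,\dots,i_q$ independently with law $x$, and set

$$x^{(l)}=\big(e_{i_1}+\dots+e_{i_l}+(q-l)x\big)/q,\qquad0\le l\le q .$$

This is a martingale in $\bar X$, starting at $x$, whose increments have $\ell^1$ norm at most $2/q$. The function $\|h(\cdot)-h(x)\|_p^2$ vanishes at $x$, and its second derivative is $O(1)$ for the $\ell^1$ norm. Taylor's formula at each step gives

$$\mathbb E\|h(x^{(q)})-h(x)\|_p^2=O(1/q).$$

Choose $q=O(\varepsilon^{-2})$ to make this at most $\varepsilon^2/2$. Let $S_x$ be the set of index sequences for which $\|h(x^{(q)})-h(x)\|_p\le\varepsilon$. It has probability at least $1/2$ under $x^{\otimes q}$, and so at least $\Gamma^{-q}/2$ under $p^{\otimes q}$.

The point $x^{(q)}$ depends only on the sequence. Thus $S_x$ and $S_{x'}$ are disjoint when $\|h(x)-h(x')\|_p>2\varepsilon$, and a maximal family of members separated in this way has size at most $2\Gamma^q$. This yields at most $2\Gamma^q$ patches, within each of which $\|h(x)-h(x')\|_p\le4\varepsilon$.

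Within a patch, (5) gives $\|\log x-\log x'\|_p=O(\varepsilon)$, so

$$|x-x'|_1\le\Gamma\sum_ip_i|\log x_i-\log x_i'|=O(\varepsilon).$$

It follows that $|h(x)-h(x')|_\infty=O(\varepsilon)$. A second use of (5) gives $|\log x-\log x'|_\infty=O(\varepsilon)$. Now take $\varepsilon$ small compared with $\gamma$. □

The dimension of a patch is governed by the number of directions in which the interactions cancel more than half of the entropic curvature. For $x\in X$ and $D=\operatorname{diag}(x)$, put $\tilde H=D^{1/2}H_\eta(x,v)D^{1/2}$. Let $d_0$ be the largest number of eigenvalues of $\tilde H$ below $-1/2$, over all such phases. Since

$$\operatorname{tr}\tilde H^2=\sum_{i,j}x_ix_j(H_\eta)_{ij}^2=O(1),\tag{6}$$

we have $d_0=O(1)$. Define $d=d_0+1$, or $d=\max(d_0,1)$ if no $\varphi_\eta$ depends on $v$.

For a regular solution of strength $\kappa$, the quadratic form of $H$ on the hyperplane $\sum_iu_i=0$ is that of the matrix with entries $\chi_{ij}-\kappa/2$. For that matrix the sum in (6) is at most $\kappa^2/4$. By interlacing,

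$$d\le\kappa^2+1.\tag{7}$$

**Lemma 4** *There are constants $r,\gamma>0$ with the following property. For every phase $(\eta,x^c,v^c)$ with $x^c\in X$, there are a matrix $R\succeq0$, of rank at most $d_0$ and with entries $O(1)$, and a holomorphic map $\Xi$ into $\mathbb C^n$ defined on the polydisc*

$$\mathbb D=\{(w,v):|w-\nabla g_\eta(x^c,v^c)-Rx^c|_\infty<r,\ |v-v^c|<r\},$$

*such that:*

*(i) $|\Xi|_1=O(1)$ on $\mathbb D$, and $\Xi$ is real at real points;*

*(ii) if $|\log x-\log x^c|_\infty\le\gamma$, $|v-v^c|\le\gamma$ and $w=\nabla g_\eta(x,v)+Rx$, then $(w,v)$ is within $r/8$ of the centre of $\mathbb D$, and*

$$\Xi(w,v)=x,\qquad\partial_w\Xi(w,v)=\big(\nabla^2g_\eta(x,v)+R\big)^{-1}.$$

**Proof:** Evaluate $D$, $H$ and $\tilde H$ at the given phase, and put $\|u\|=|D^{1/2}u|$. Let $D^{1/2}\phi_j$ be orthonormal eigenvectors of $\tilde H$ for its eigenvalues $\theta_j<-1/2$. From $\theta_j\phi_j=HD\phi_j$ and $|D\phi_j|_1\le\|\phi_j\|=1$ we get $|\phi_j|_\infty=O(1)$. Hence

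$$R=\sum_j|\theta_j|\phi_j\phi_j^T$$

has the stated properties.

Let $J=I+(H+R)D$. The matrix $D^{1/2}JD^{-1/2}$ is symmetric with eigenvalues at least $1/2$, so $\|u\|\le2\|Ju\|\le2|Ju|_\infty$. Since $u=Ju-(H+R)Du$,

$$|u|_\infty\le|Ju|_\infty+O(\|u\|)=O(|Ju|_\infty).$$

Now consider, in the maximum norm, the map

$$\Psi(u,v)=\big(\log x^c+u+h_\eta(x^ce^u,v)+R(x^ce^u),\ v\big).$$

We have $|x^ce^u-x^c|_1\le e^{|u|_\infty}-1$. So $\Psi$ is holomorphic, with first and second derivatives $O(1)$, on a ball of constant radius about $(0,v^c)$. Its derivative at that point is block triangular with diagonal blocks $J$ and $1$, and therefore has an inverse of norm $O(1)$.

The contraction-mapping proof of the inverse function theorem gives constants $r_1,r>0$ such that each point of $\mathbb D$ has exactly one preimage $(u(w,v),v)$ within $r_1$ of $(0,v^c)$. This preimage is holomorphic in $(w,v)$, and by uniqueness it is real at real points. Put $\Xi=x^ce^{u(w,v)}$. Then (i) holds. For a small enough constant $\gamma$, the first two assertions of (ii) follow from the Lipschitz bound on $\Psi$ and uniqueness. The last follows by differentiating $\nabla g_\eta(\Xi,v)+R\Xi=w$. □

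Thus an equilibrium phase with potentials $\mu$ has the form $\Xi(\mu+Rx,v)$, and $(Rx,v)$ carries only $d$ relevant parameters. This representation is exact, whatever the rank of the interactions.

## 4. The Phase Rule

By Lemma 1, independent phases give flat directions of $G$. The next lemma says that such directions are rare wherever $\nabla G$ is close to the gradient of a quadratic that bounds the curvature of $G$. Its proof is a contact-set argument of Alexandrov–Bakelman–Pucci type [6, Chapter 9].

We use two standard facts. First, the subdifferential of a convex function is differentiable almost everywhere in the interior of its domain, and its derivative $\nabla^2G$ gives the second-order Taylor expansion (Alexandrov's theorem [18, Theorem 13.51]). Second, if a Lipschitz map $S:\mathbb R^m\to\mathbb R^m$ is injective on a measurable set $E$, then $\operatorname{vol}S(E)=\int_E|\det S'|$ (the area formula [5]).

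**Lemma 5** *Let $Q'\subset\mathbb R^m$ be a cube of side $\sigma$, let $C\succ0$ be symmetric, and let $a\in\mathbb R^m$ and $t>0$. Let $E$ be the set of $b\in Q'$ at which $G$ is differentiable and*

*(i) $G(b+\Delta)\le G(b)+\nabla G(b)\cdot\Delta+\frac12\Delta^TC^{-1}\Delta$ whenever $|\Delta|<3\sqrt m\,\sigma$,*

*(ii) $|b-C\nabla G(b)-a|_\infty\le\sigma/(mt)$.*

*Then*

$$\operatorname{vol}\{b\in E:\dim\ker\nabla^2G(b)\ge M\}\le e^2(1+t)^{-M}\sigma^m .$$

**Proof:** The set $E$ is Borel. By (i) and the last step in the proof of Lemma 2, $\nabla G$ is Lipschitz on $E$. Define

$$S(b)=b+t\big(b-C\nabla G(b)-a\big),\qquad b\in E,$$

and extend $S$ to a Lipschitz map on $\mathbb R^m$.

Let $b,b'\in E$ and $\Delta=b'-b$. Adding (i) at $b$ to (i) at $b'$ gives $(\nabla G(b')-\nabla G(b))\cdot\Delta\le\Delta^TC^{-1}\Delta$. Consequently

$$\Delta^TC^{-1}\big(S(b')-S(b)\big)\ge\Delta^TC^{-1}\Delta,$$

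so $S$ is injective on $E$. By (ii), $\operatorname{vol}S(E)\le(1+2/m)^m\sigma^m\le e^2\sigma^m$.

At almost every density point of $E$ we have $S'=I+t(I-C\nabla^2G)$. Convexity and (i) give $0\preceq\nabla^2G\preceq C^{-1}$, so the eigenvalues of $C\nabla^2G$ lie in $[0,1]$. Hence $\det S'\ge(1+t)^{\dim\ker\nabla^2G}$. The area formula completes the proof. □

**Theorem 1 (Phase Rule for Typical Feeds)** *Under Assumption A there is a constant $C_1$, depending only on $B$ and $|\tau|$, such that for every $0<\delta\le1$, every cube $Q\subset\mathbb R^m$ of side $\delta$, and every $M\ge C_1\log^d(n/\delta)$,*

$$\operatorname{vol}\{b\in Q\cap\Omega_\delta:K^+(b)\ge M\}\le(\delta/n)^M\operatorname{vol}Q .$$

**Proof:** Divide $Q$ into equal cubes of side $\sigma\in[\Lambda^{-20}/2,\Lambda^{-20}]$. It suffices to prove the corresponding estimate in each such cube $Q'$ that meets $\Omega_\delta$. We shall cover $Q'\cap\Omega_\delta$ by a small number of sets of the kind in Lemma 5.

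*Step 1: The patches.* Fix $\bar b\in Q'\cap\Omega_\delta$, with gradient $\bar\lambda$ and potentials $\bar\mu$. For $b\in Q'\cap\Omega_\delta$, with gradient $\lambda$ and potentials $\mu$, Lemma 2 gives

$$|\mu-\bar\mu|_\infty\le|\lambda-\bar\lambda|\le\Lambda^2\sigma.\tag{8}$$

Apply Lemma 3 to $\bar\mu$ with the $\gamma$ of Lemma 4, decreasing $\varepsilon_0$ so that $\varepsilon_0\le r/8$. Choose a member of each patch as its centre, and take $R$ and $\Xi$ from Lemma 4. Since $\Lambda^2\sigma\le\varepsilon_0$, every phase of $\mathcal E(b)$ satisfies (4). Write $R_k,\Xi_k$ for the data of the patch containing phase $k$. Then

$$x_k=\Xi_k(\mu+R_kx_k,v_k),\qquad C_k:=\big(\nabla^2g_{\eta_k}(x_k,v_k)+R_k\big)^{-1}=\partial_w\Xi_k(\mu+R_kx_k,v_k).\tag{9}$$

We measure $n\times n$ matrices by their norm from $\ell^\infty$ to $\ell^1$, which dominates the spectral norm. Cauchy's estimate gives $C_k=O(1)$. By (2), the invertible matrix $C_k^{-1}$ is positive definite, and by Lemma 2 its spectral norm is $O(n/\delta)$. Hence

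$$C(b):=A\Big(\sum_ky_kC_k\Big)A^T\quad\text{satisfies}\quad\Lambda^{-1}I\preceq C(b)\preceq O(1)I.\tag{10}$$

*Step 2: A quadratic upper bound.* Let $|\Delta|\le\Lambda\sigma$. Put $\xi=A^TC(b)^{-1}\Delta$ and $u_k=C_k\xi$. Then $|u_k|_1=O(\Lambda|\Delta|)$, and the amounts $y_k(x_k+u_k)$ are feasible for $b+\Delta$. Since $R_k\succeq0$,

$$\sum_ky_k\,u_k^T\nabla^2g_{\eta_k}(x_k,v_k)u_k\le\sum_ky_k\,\xi^TC_k\xi=\Delta^TC(b)^{-1}\Delta .$$

Between $x_k$ and $x_k+u_k$, the third derivative of $g_{\eta_k}$ in the direction $u_k$ is $O(\Lambda^2|u_k|_1^3)=O(\Lambda^5|\Delta|^3)$. Taylor's formula, (2) and (10) give

$$G(b+\Delta)\le G(b)+\lambda\cdot\Delta+\tfrac12\big(1+O(\Lambda^6\sigma)\big)\Delta^TC(b)^{-1}\Delta.\tag{11}$$

*Step 3: Freezing the potentials.* Define

$$\big(\hat Z(b),\hat C(b)\big)=\sum_ky_k\,(\Xi_k,\partial_w\Xi_k)(\bar\mu+R_kx_k,v_k).\tag{12}$$

Expand (9) in $\mu$ about $\bar\mu$, holding $R_kx_k$ and $v_k$ fixed. By (8) and Cauchy's estimates,

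$$C(b)=A\hat C(b)A^T+O(\Lambda^2\sigma),\qquad b=A\hat Z(b)+C(b)(\lambda-\bar\lambda)+O(\Lambda^4\sigma^2),\tag{13}$$

in the spectral and Euclidean norms respectively.

*Step 4: Counting the frozen pairs.* Consider a patch with centre $(\eta,x^c,v^c)$. The point $(\bar\mu+Rx^c,v^c)$ is within $r/8$ of the centre of $\mathbb D$. So $(\Xi,\partial_w\Xi)$ is holomorphic and $O(1)$ on the polydisc of radius $3r/4$ about this point. The arguments in (12) belonging to this patch lie within $3r/8$ of the same point. By Cauchy's estimate on complex lines, the Taylor polynomial of degree $\ell$ has error $O(2^{-\ell})$ at these arguments.

The first components of the arguments differ from $\bar\mu+Rx^c$ by vectors in the range of $R$. The Taylor polynomial is therefore needed only as a polynomial in at most $d$ real variables. Its values lie in the span of its coefficients, of which there are at most $(\ell+1)^d$.

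Take $\ell=O(\log\Lambda)$ with $2^{-\ell}\le\sigma^2$, and add these spans over all patches. We obtain a real subspace, independent of $b$, of dimension at most

$$N=N_0(\ell+1)^d=O(\log^d\Lambda).$$

Every pair (12) has norm $O(1)$ and lies within $O(\sigma^2)$ of this subspace. The volume bound for covering a ball in a normed space now divides $Q'\cap\Omega_\delta$ into at most $(O(1)/\sigma^2)^N\le\Lambda^{41N}$ cells, on each of which the pair (12) varies by $O(\sigma^2)$.

*Step 5: Conclusion.* Choose $b^*$ in a cell and put

$$C=(1-\Lambda^7\sigma)C(b^*),\qquad a=A\hat Z(b^*)-C\bar\lambda .$$

For $b$ in that cell, (13) gives $C(b)-C(b^*)=O(\Lambda^2\sigma)$. By (10), $C(b)\succeq(1-O(\Lambda^3\sigma))C(b^*)$. Thus (11) implies condition (i) of Lemma 5. Also, by (8) and (13),

$$|b-C\lambda-a|=O(\Lambda^9\sigma^2)\le\Lambda^{-10}\sigma,$$

which gives condition (ii) with $t=\Lambda^9$.

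By Lemma 1, $K^+(b)\le\dim\ker\nabla^2G(b)$ for almost every $b\in\Omega_\delta$. Summing Lemma 5 over the cells,

$$\operatorname{vol}\{b\in Q'\cap\Omega_\delta:K^+(b)\ge M\}\le e^2\Lambda^{41N-9M}\sigma^m .$$

For $M\ge6N$ this is at most $\Lambda^{-M}\sigma^m\le(\delta/n)^M\sigma^m$. □

**Corollary 1** *Consider the PEP under Assumption A, with $b$ uniformly distributed on $X$. For $0<\delta\le n^{-2}$,*

$$\mathbb P\big(K^+(b)\ge C_1\log^d(n/\delta)\big)\le3n^2\delta .$$

*In particular $\mathbb E K^+(b)=O(\log^dn)$. For regular solutions of strength $\kappa$, $\mathbb EK^+(b)=O\big((\log n)^{\kappa^2+1}\big)$.*

**Proof:** Scaling $b$ does not change $K^+$. We may therefore draw $b$ uniformly from $\{b\ge0:\frac12\le\sum_ib_i\le1\}$, which has volume at least $1/(2\,n!)$. Its points with some $b_i<\delta$ have volume at most $n^2\delta/n!$. The others lie in $\Omega_\delta$ and are covered by grid cubes of side $\delta$, of total volume at most $(1+n\delta)^n/n!\le e/n!$. By Theorem 1 the probability is at most $2n^2\delta+2e\delta/n\le3n^2\delta$. For the mean, take $\delta=n^{-3}$ and use $K^+\le n$. The last assertion follows from (7). □

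Because Theorem 1 holds in every cube, it is also a smoothed bound in the sense of Spielman and Teng [19]. Take any composition in the PEP and add to each amount an independent error uniform on $[\delta,2\delta]$, where $\delta\le1/(2n)$. With probability at least $1-\delta/n$, the resulting mixture needs only $O(\log^d(n/\delta))$ phases.

## 5. Sharpness

We first show that the exceptional feeds cannot be removed from Theorem 1, even when the interaction matrix has rank three.

**Proposition 1** *Let $n\ge7$ be odd, $\theta_i=2\pi i/n$ and $\chi_{ij}=\frac52(1-\cos(\theta_i-\theta_j))$. In the PEP for this regular solution of strength $5$, $K^+(b)=n$ on a neighbourhood of the equimolar feed.*

**Proof:** At the equimolar composition, the second derivative of $f$ in the direction $(\cos\theta_i/n)_i$ is $\frac12-\frac58<0$. A minimizer of $f$ is therefore not equimolar. By stationarity it has the form $x_i\propto\exp(a\cos(\theta_i-\theta))$ with $0<a\le5/2$. Its $n$ cyclic shifts also minimize $f$, so every positive combination of them is an equilibrium. Their mean is equimolar, and it remains to show that they are linearly independent.

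The eigenvalues of their circulant matrix are proportional to

$$\sum_{k\equiv j\ (\mathrm{mod}\ n)}I_k(a)e^{-\mathrm ik\theta},\qquad|j|\le(n-1)/2,$$

where $I_k=I_{-k}$ are the modified Bessel functions. For $k\ge0$ these decrease in $k$ and satisfy $I_{k+1}\le aI_k/(2k+2)$. Since $a/(n+1)<1/3$, we have $2\sum_{k\ge(n+1)/2}I_k<I_{(n-1)/2}\le I_j$. The term $k=j$ dominates, so no eigenvalue vanishes. □

We now show that the exponent $d$ must be of order $\kappa^2$. In the rest of this section, constants depend only on $\kappa\ge7$, and $c$ denotes a positive constant that may change from line to line.

Put $\nu=\lfloor\kappa^2/13\rfloor\ge3$. On the unit sphere of $\mathbb R^\nu$, with its uniform probability measure, define

$$W(s,t)=\frac\kappa2\Big(1-\operatorname{clip}\big(\sqrt\nu\,s\cdot t\big)\Big),$$

where $\operatorname{clip}$ truncates to $[-1,1]$. This kernel is Lipschitz, takes values in $[0,\kappa]$ and vanishes on the diagonal. We also write $W$ for its integral operator. For a probability density $F$, put

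$$\Phi(F)=\int F\log F+\tfrac12\langle F,WF\rangle,\qquad TF=\frac{e^{-WF}}{\int e^{-WF}},\qquad\Phi_{\min}=\inf\Phi .$$

The densities $TF$ lie between $e^{-\kappa}$ and $e^\kappa$ and are uniformly Lipschitz. Moreover

$$\|TF-TF'\|_{\rm Lip}=O(\|F-F'\|_1),\tag{14}$$

where the Lipschitz norm includes the supremum norm.

**Lemma 6** *Every density satisfies $\Phi(F)-\Phi_{\min}\ge\|F-TF\|_1^2/(8\kappa)$. The infimum is attained at a non-constant density $F^+$ with $F^+=TF^+$.*

**Proof:** Writing $\mathrm{KL}$ for relative entropy, we have, for densities of finite entropy,

$$\Phi(F')-\Phi(F)=\mathrm{KL}(F'\|TF)-\mathrm{KL}(F\|TF)+\tfrac12\langle F'-F,W(F'-F)\rangle .$$

Take $F'=(1-\theta)F+\theta TF$. By convexity and Pinsker's inequality, the right side is at most $\frac12(\kappa\theta^2-\theta)\|F-TF\|_1^2$. The choice $\theta=1/(2\kappa)$ proves the inequality.

By this inequality and the Arzelà–Ascoli theorem, a minimizing sequence has a subsequence converging in $L^1$ to a fixed point $F^+$ of $T$. It is a minimizer by Fatou's lemma.

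Let $Y=\sqrt\nu\,s\cdot t$ for independent uniform $s,t$. Then $\mathbb EY^2=1$ and $\mathbb EY^4\le3$. Since $Y\operatorname{clip}(Y)\ge Y^2-\frac4{27}Y^4$, we get $\mathbb E\,Y\operatorname{clip}(Y)\ge5/9$. The second variation of $\Phi$ at the constant density, in the direction $\sqrt\nu\,s_1$, is

$$1+\mathbb E\big[W(s,t)\,s\cdot t\big]\le1-\frac{5\kappa}{18\sqrt\nu}<0 .$$

Hence $F^+$ is not constant. □

Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$, and let $F_j^+$ be the component of $F^+$ in it. We use the following standard facts [3]. The $\mathcal H_j$ are inequivalent irreducible representations of the rotation group, and $\dim\mathcal H_j=\Theta(j^{\nu-2})$. A kernel depending only on $s\cdot t$ acts on each $\mathcal H_j$ as a scalar. Finally $\|p\|_\infty\le(\dim\mathcal H_j)^{1/2}\|p\|_2$ on $\mathcal H_j$, and hence $\|p\|_2\le(\dim\mathcal H_j)^{1/2}\|p\|_1$.

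**Lemma 7** *For every sufficiently large $\ell$ there is $j>\ell$ with $\dim\mathcal H_j\le e^{O(\ell^2)}$ and $\|F_j^+\|_2\ge e^{-O(\ell^2)}$.*

**Proof:** Put $\varepsilon=e^{-12\ell^2}$. We claim that no real polynomial $P$ of degree at most $\ell$ satisfies $\|F^+-P\|_\infty\le\varepsilon$.

Suppose that one does. Then $V=-WP-\log\int e^{-WF^+}$ is a polynomial of degree at most $\ell$ with $\|V-\log F^+\|_\infty\le\kappa\varepsilon$. Hence $P-e^V=O(\varepsilon)$. Restrict to a great circle on which $F^+$ is not constant, so that $P$ and $V$ become bounded trigonometric polynomials. Bernstein's inequality gives $(P-e^V)''=O(\ell^2)$, and Landau's inequality then gives $(P-e^V)'=O(\ell\sqrt\varepsilon)$. Therefore

$$P'-PV'=(P-e^V)'+(e^V-P)V'=O(\ell\sqrt\varepsilon).$$

Let $\|\cdot\|$ denote the supremum on the line where the angle has imaginary part $3\ell$. Since $P'-PV'$ has degree at most $2\ell$,

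$$\|P'-PV'\|\le e^{6\ell^2}O(\ell\sqrt\varepsilon)=O(\ell).$$

Also $\|P'\|\le\ell\|P\|$, and $\|P\|\ge c$ because the mean of $P$ is at least $c$. Thus $\|PV'\|=O(\ell)\|P\|$.

The Mahler measure is multiplicative, and for an algebraic polynomial of degree at most $2\ell$ it lies between $4^{-\ell}$ times the supremum on the circle and that supremum [11]. So $\|P\|\|V'\|\le16^\ell\|PV'\|$, and $\|V'\|=O(\ell\,16^\ell)$. On the other hand, $V$ is real with oscillation at least $c$. It therefore has a conjugate pair of non-constant Fourier coefficients of modulus at least $c/\ell$, which gives $\|V'\|\ge ce^{3\ell}/\ell$. As $e^3>16$, this is a contradiction for large $\ell$, and the claim holds.

Average $F^+$ against the probability kernel proportional to $(1+s\cdot t)^L$. The result is $\sum_{j\le L}m_jF_j^+$ with $|m_j|\le1$. It is within $O(L^{-1/2})$ of $F^+$, since $F^+$ is Lipschitz. Take $L=O(\varepsilon^{-2})$ so that this error is at most $\varepsilon/2$. The claim gives $\sum_{\ell<j\le L}\|F_j^+\|_\infty\ge\varepsilon/2$. Some term is at least $\varepsilon/(2L)$, and its index $j$ has the required properties. □

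Let $\mathcal M(K,\omega)$ be the set of convex combinations of at most $K$ densities satisfying $\|F-TF\|_1\le\omega$. The next proof uses a covering argument from the theory of attractors [4].

**Lemma 8** *There is a constant $C_2$ such that, for $0<\omega\le1/4$, the set $\mathcal M(K,\omega)$ can be covered by $\omega^{-C_2K}$ sets of $L^1$ diameter at most $10\omega$.*

**Proof:** Consider a set of densities with $\|F-TF\|_1\le\omega$ and diameter at most $\rho$, where $\rho\ge8\omega$. By (14), its image under $T$ lies in a Lipschitz ball of radius $O(\rho)$. By the Arzelà–Ascoli theorem and scaling, that ball splits into a constant number of sets of $L^1$ diameter at most $\rho/4$. Their preimages in the given set have diameter at most $\rho/4+2\omega\le\rho/2$.

Iterating from $\rho=2$ covers $\mathcal M(1,\omega)$ by $\omega^{-O(1)}$ sets of diameter at most $8\omega$. The $K$ weights can be covered by $(3/\omega)^K$ sets of $\ell^1$ diameter at most $2\omega$. Combining these coverings proves the lemma. □

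**Theorem 2 (Lower Bound)** *Let $\kappa\ge7$ and $\nu=\lfloor\kappa^2/13\rfloor$. For every sufficiently large $n$ there is a regular solution of strength $\kappa$, with $n$ substances, having the following property. If the feed of the PEP is uniformly distributed on $X$, then with probability $1-O(n^{-1/2})$ every equilibrium has at least $c(\log n)^{(\nu-2)/2}$ phases, where $c>0$ depends only on $\kappa$.*

**Proof:** *Step 1: A ball of mixtures of minimizers.* Take $\ell$ large and $j$ from Lemma 7. Put $J=\dim\mathcal H_j$ and $a=\|F_j^+\|_2$. For a suitable constant $C_3>0$, the number $\rho=e^{-C_3\ell^2}$ is at most $aJ^{-3/2}$.

Let $p\in\mathcal H_j$ with $\|p\|_1\le\rho$, so that $\|p\|_2\le a/J$. Then

$$\pi(U)=1+\frac J{a^2}\langle p,F_j^+\circ U\rangle$$

is a probability density on the rotation group. Schur's orthogonality relations give

$$1+p=\int(F^+\circ U)\,\pi(U)\,dU.\tag{15}$$

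In particular $1+p\ge e^{-\kappa}$, and $1+p$ has Lipschitz norm $O(1)$.

*Step 2: Choice of $p$.* Put $\omega=\rho^3$ and $K=\lfloor J/(7C_2)\rfloor$. Suppose that every such $1+p$ were within $\rho^2$ of $\mathcal M(K,\omega)$. By Lemma 8, the $L^1$ ball of radius $\rho$ in $\mathcal H_j$ could then be covered by $\rho^{-3J/7}$ sets of diameter at most $3\rho^2$. Comparison of volumes requires at least $(3\rho)^{-J}$ such sets, which is more when $\ell$ is large. We can therefore fix $p$ with

$$\operatorname{dist}_{L^1}\big(1+p,\mathcal M(K,\omega)\big)>\rho^2.\tag{16}$$

*Step 3: The mixture.* Put $\varepsilon=\omega^4$. Divide the sphere into cells $S_\alpha$ of diameter at most $\varepsilon$ and measure at least $c\varepsilon^{\nu-1}$, and choose $s_\alpha\in S_\alpha$. Let $\beta_\alpha=\int_{S_\alpha}(1+p)$. Assign $n_\alpha$ substances to cell $\alpha$, with $|n_\alpha-n\beta_\alpha|\le1$ and $\sum_\alpha n_\alpha=n$. The interaction parameter between substances in cells $\alpha$ and $\alpha'$ is $W(s_\alpha,s_{\alpha'})$.

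Take $\ell=\lfloor c\sqrt{\log n}\rfloor$, with $c$ so small that $\varepsilon^{-3\nu}\le\sqrt n$. For a uniform feed, the total $\tilde b_\alpha$ in cell $\alpha$ has a beta distribution with mean $n_\alpha/n$ and variance at most $1/n$. By Chebyshev's inequality and a union bound,

$$|\tilde b_\alpha-\beta_\alpha|\le\varepsilon\beta_\alpha\quad\text{for all }\alpha\tag{17}$$

except with probability $O(\varepsilon^{-3\nu}/n)=O(n^{-1/2})$. Assume (17) from now on.

*Step 4: Equilibrium phases are nearly minimizers.* To a composition $x$ with cell totals $\tilde x_\alpha$, associate the step density $F_x$ equal to $\tilde x_\alpha/|S_\alpha|$ on $S_\alpha$. Since $W$ is Lipschitz,

$$f(x)=\Phi(F_x)+\sum_\alpha\tilde x_\alpha\log|S_\alpha|+\sum_\alpha\sum_{i\in\alpha}x_i\log\frac{x_i}{\tilde x_\alpha}+O(\varepsilon).$$

Sum this over a division of $b$ into phases. The second term then depends only on $b$. By the log-sum inequality, the third is smallest when every phase has, within each cell, the proportions of $b$. Its value in that case depends only on $b$, and these proportions are compatible with any prescribed cell totals. An equilibrium therefore minimizes $\sum_ky_k\Phi(F_{x_k})$, up to $O(\varepsilon)$, among all divisions of $F_b$ into step densities.

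To construct one such division, average each $F^+\circ U$ over the cells, multiply by $\tilde b_\alpha/\beta_\alpha$ on $S_\alpha$, and normalize. By (15), $F_b$ is a mixture of the resulting densities, and by Carathéodory's theorem it is a finite mixture of them. By (17) each is uniformly within $O(\varepsilon)$ of a minimizer, so its value of $\Phi$ is at most $\Phi_{\min}+O(\varepsilon)$. Lemma 6 now shows that every equilibrium satisfies

$$\sum_ky_k\|F_{x_k}-TF_{x_k}\|_1^2=O(\varepsilon).$$

*Step 5: Conclusion.* The phases with $\|F_{x_k}-TF_{x_k}\|_1>\omega$ have total amount $O(\omega^2)$. If there were at most $K$ phases, discarding these and renormalizing would place $F_b$ within $O(\omega^2)$ of $\mathcal M(K,\omega)$. But $\|F_b-(1+p)\|_1=O(\varepsilon)$, so this contradicts (16) for large $n$. The number of phases is therefore at least $J/(7C_2)\ge c\,\ell^{\nu-2}$. □

Let $\bar K(n,\kappa)$ be the supremum, over regular solutions of strength $\kappa$ with $n$ substances, of the mean of $K^+$ over the composition simplex. For fixed $\kappa\ge7$ and large $n$, Corollary 1 and Theorem 2 give

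$$c(\kappa)\,(\log n)^{\kappa^2/26-3/2}\ \le\ \bar K(n,\kappa)\ \le\ C(\kappa)\,(\log n)^{\kappa^2+1}.$$

## 6. Conclusions

Under Assumption A, with a fixed number of phase classes, the number of phases needed at a typical feed is polylogarithmic in the number of substances, although particular feeds can attain Gibbs's bound. For regular solutions, the best exponent is quadratic in the interaction strength, up to an absolute factor.

For the feeds covered by Theorem 1, the number of phases in problem (1) may be limited to $O(\log^d(n/\delta))$ in place of $m$ without losing the exact global minimum. The same bound applies to the optimal solution returned by GILO. We do not bound the number of phases in its intermediate iterates.

The results are asymptotic. The constant $C_1$ produced by our proof is very large, so the theorem gives no useful numerical bound for mixtures of ten substances. It remains to find realistic constants, to close the gap between the two exponents above, and to treat interactions that grow with $n$. Phase classes that exclude some substances, such as pure solids, are also outside our assumption.
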